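# Every Fourier approximation recovers the majority ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

In elections and in multi-object tracking, a distribution over permutations is often replaced by some of its Fourier coefficients. We ask which such approximations have the correct mode. Jagabathula and Shah showed that the first order approximation does whenever one ranking holds a majority. We prove that the majority ranking maximizes *every* approximation, whichever coefficients are kept and whatever non-negative weights they receive. This follows from an inequality that we establish for all characters of all symmetric groups: $\chi(\sigma)+\chi(\tau)\le\chi(\mathrm{id})+\chi(\sigma\tau)$. As a second result, we determine what happens below a majority. An approximation then needs exponentially many coefficients, and exponentially many suffice. The usual truncation at order $k$ needs $k$ linear in the number of candidates, and we find the sharp constant.

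## 1 Introduction

We study the estimation of the most popular ranking of $n$ candidates from a Fourier approximation of the population's preferences. Such approximations are a standard way to avoid storing $n!$ probabilities (see [3], [4], [5]). Jagabathula and Shah [1] observed that the first order approximation is a poor estimate of a sparse distribution, and yet has the right mode if some ranking has probability above $1/2$. One would hope that keeping more coefficients cannot spoil this guarantee. The next example shows that no general principle of Fourier analysis provides it.

**A motivating example.** Let voters choose among six positions on a dial, identified with the cyclic group $\mathbb Z_6$. Suppose that $60\%$ choose $0$ and $40\%$ choose $2$. Keep the frequencies $0$ and $\pm1$. Up to an increasing affine map, the approximation at $x$ is
$$0.6\cos(\pi x/3)+0.4\cos(\pi(x-2)/3).$$
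This equals $0.4$ at the majority's choice and $0.5$ at $x=1$, which nobody chose. The approximation has elected a compromise.

We show that on the symmetric group a compromise never beats the majority. This holds for every $n$, for truncations of any order, and even for a single Fourier coefficient. We also show that $1/2$ is a sharp boundary. Above it, $(n-1)^2$ numbers suffice. At any fixed share below it, a Fourier approximation needs exponentially many.

**Organization.** Section 2 gives the setup and the relation to earlier work. Section 3 states the results, and Sections 4 to 6 prove them.

## 2 Background and preliminaries

**Setup.** Let $f$ be a probability distribution on $S_n$, and put $N=n!$. For each partition $\lambda$ of $n$, let $\rho_\lambda$ be the corresponding irreducible representation by real orthogonal matrices. Write $d_\lambda$ for its dimension, $\chi_\lambda$ for its character, and $r_\lambda=\chi_\lambda/d_\lambda$. The Fourier coefficient at $\lambda$ is $\hat f_\lambda=\sum_\sigma f(\sigma)\rho_\lambda(\sigma)$.

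A *filter* is a collection $w=(w_\lambda)$ of non-negative weights. Its *size* is $\sum_{w_\lambda>0}d_\lambda^2$, the number of scalars it retains. It defines the approximation
$$f_w(\sigma)=\frac1N\sum_\lambda w_\lambda d_\lambda\operatorname{Tr}\big[\hat f_\lambda^T\rho_\lambda(\sigma)\big]=\frac1N\sum_\pi f(\pi)K_w(\pi^{-1}\sigma),\qquad K_w=\sum_\lambda w_\lambda d_\lambda\chi_\lambda. \tag{1}$$
For $0\le k<n$, the *truncation at order $k$* has $w_\lambda=1$ if $\lambda_1\ge n-k$ and $w_\lambda=0$ otherwise. It uses exactly the information in the joint positions of $k$ candidates at a time. The case $k=1$ is the approximation of [1].

For a permutation $\sigma$, let $\phi(\sigma)$ be the number of fixed points and $s(\sigma)=n-\phi(\sigma)$. Let $L(\sigma)$ be the length of a longest cycle, and $\operatorname{cyc}(\sigma)$ the number of cycles, including fixed points.

**Problem statement and result.** We ask when the maximizer of $f_w$ is the mode of $f$. No sparsity or randomness is assumed. Theorem 1 answers the question when the mode has a majority. Theorems 3 and 4 treat a mode with a fixed smaller share.

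### 2.1 Relation to metrics on groups

Define
$$D_w(\sigma,\tau)=K_w(\mathrm{id})-K_w(\sigma^{-1}\tau)=\frac12\sum_\lambda w_\lambda d_\lambda\|\rho_\lambda(\sigma)-\rho_\lambda(\tau)\|_F^2. \tag{2}$$
The *square root* of $D_w$ satisfies the triangle inequality on any finite group. This is a classical source of metrics [5, Chapter 6]. Our question is whether the square root can be dropped.

**Proposition 1.** *For a filter $w$, the following are equivalent: (i) for every $f$, a ranking $\sigma^*$ with $f(\sigma^*)>1/2$ maximizes $f_w$; (ii) $D_w$ satisfies the triangle inequality. Under (ii), every $\tau$ satisfies*
$$f_w(\sigma^*)-f_w(\tau)\ge\frac{2f(\sigma^*)-1}{N}\,D_w(\sigma^*,\tau). \tag{3}$$

*Proof.* By (1),
$$N\big(f_w(\sigma^*)-f_w(\tau)\big)=\sum_\pi f(\pi)\big[D_w(\pi,\tau)-D_w(\pi,\sigma^*)\big].$$
The bracket equals $D_w(\sigma^*,\tau)$ at $\pi=\sigma^*$. Under (ii) it is at least $-D_w(\sigma^*,\tau)$ elsewhere, which gives (3) and (i).

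Conversely, put mass $p>1/2$ on $\sigma$ and $1-p$ on $\pi$. Then (i) gives
$$(1-p)D_w(\pi,\sigma)\le pD_w(\sigma,\tau)+(1-p)D_w(\pi,\tau).$$
Let $p$ decrease to $1/2$. $\square$

At order one, $D_w$ is a multiple of the Hamming distance, and we recover Theorem 2 of [1]. A general character does not count fixed points, so this explanation does not extend. In fact (ii) already fails on $S_3\times S_2$. For $\chi=\chi_{(2,1)}\otimes\mathrm{sgn}$ and $\sigma$ of order six, $2\chi(\sigma)=2$ while $\chi(\mathrm{id})+\chi(\sigma^2)=1$.

The later recovery results in [2] and [6] use higher order information. They reconstruct all of $f$, by other algorithms, and require $f$ to be sparse.

### 2.2 Relation to character bounds

Strong asymptotic bounds on $r_\lambda$ are due to Roichman [7] and to Larsen and Shalev [8]. We need explicit constants for every $n$, so we prove the required bounds directly. We combine them with Ree's inequality, much as fixed point ratios are combined with it in the study of monodromy groups [9].

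Write $\lambda'$ for the conjugate partition, so that $\chi_{\lambda'}=\mathrm{sgn}\cdot\chi_\lambda$. Call $(n)$ and $(1^n)$ *linear*, call $(n-1,1)$ and its conjugate *standard*, and call all other partitions *higher*. We use four classical facts. See [10] for (F1) to (F3) and for tables of small dimensions.

**(F1)** (Murnaghan–Nakayama rule.) Let $\bar\sigma$ be $\sigma$ with a cycle of length $\ell$ deleted. Then $\chi_\lambda(\sigma)=\sum_\mu\pm\chi_\mu(\bar\sigma)$, where $\mu$ ranges over the diagrams obtained from $\lambda$ by removing a rim hook of $\ell$ cells. There are at most $n/\ell$ such diagrams. For $\ell=1$ all signs are positive. In particular, $d_\lambda\ge\sum_{\mu\subseteq\lambda,\,|\mu|=m}d_\mu$ for each $m\le n$.

**(F2)** If $\sigma$ has $\phi$ fixed points and $t$ cycles of length two, then
$$\chi_{(n-1,1)}=\phi-1,\qquad \chi_{(n-2,2)}=\tfrac12\phi(\phi-3)+t,\qquad \chi_{(n-2,1,1)}=\tfrac12(\phi-1)(\phi-2)-t.$$

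**(F3)** The only higher partitions with $d_\lambda<n$ are $(2,2)$, $(3,3)$ and $(2,2,2)$. The first representation factors through $S_4\to S_3$. The other two are standard representations composed with an outer automorphism of $S_6$.

**(F4)** (Ree [11].) If $abc=\mathrm{id}$ and $a,b,c$ generate a transitive group on $m$ points, then $\operatorname{cyc}(a)+\operatorname{cyc}(b)+\operatorname{cyc}(c)\le m+2$.

## 3 Main results

**Recovery under a majority.** Our main result places no restriction on the filter.

**Theorem 1.** *Suppose $f(\sigma^*)>1/2$. Then $\sigma^*$ maximizes $f_w$ for every filter $w$, with the margin (3). If $n\ge5$ and $w_\lambda>0$ for some non-linear $\lambda$, it is the only maximizer.*

Thus, for $n\ge5$, any one non-linear Fourier coefficient determines the majority ranking. By Proposition 1, the first assertion is equivalent to inequality (4) below, which we have not found in the literature.

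**Theorem 2.** *For every $n$, every character $\chi$ of $S_n$, and all $\sigma,\tau\in S_n$,*
$$\chi(\sigma)+\chi(\tau)\le\chi(\mathrm{id})+\chi(\sigma\tau). \tag{4}$$
*For $n\ge5$, the left side may be replaced by its absolute value.*

Geometrically, no three matrices of an orthogonal representation of $S_n$ form an obtuse triangle in the Frobenius norm.

**Noise and Theorem 1.** Suppose that each voter's ranking is multiplied by an independent random permutation with a conjugation-invariant law $\nu$. The noisy distribution is $f_v$, where $v_\lambda=\sum_\sigma\nu(\sigma)r_\lambda(\sigma)$, and its approximation by a filter $w$ is $f_{vw}$. If all $v_\lambda\ge0$, Theorem 1 applies to both. The original majority ranking therefore remains a maximizer, however small its share has become.

This covers any conjugation-invariant noise applied twice, and any conjugation-invariant random walk run in continuous time, such as the heat kernel noise of [6]. The noise level need not be known.

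**Recovery without a majority.** Fix $0<\beta<\alpha<1/2$. Let $\mathcal F(\alpha,\beta)$ consist of the distributions in which one ranking $\sigma^*$ has probability at least $\alpha$ and every other has probability at most $\beta$. A filter *succeeds* if $\sigma^*$ is the unique maximizer of $f_w$ for every $f\in\mathcal F(\alpha,\beta)$. Put
$$\theta=\frac{\alpha-\beta}{1-\alpha-\beta}\in(0,1).$$

**Theorem 3.** *For all sufficiently large $n$, every successful filter has size at least $2^{(1-2\alpha)\lfloor n/2\rfloor/4}$. For each integer $q>1/\theta$, there is a successful filter of size at most $q^{2n}$.*

**Theorem 4.** *Let $k/n\to\gamma$. For all sufficiently large $n$, the truncation at order $k$ succeeds if $\gamma>1-\sqrt\theta$, and fails if $\gamma<1-\sqrt\theta$.*

For example, if the leader has $40\%$ and no rival exceeds $10\%$, the critical order is about $0.225n$. The truncation at order $k$ has size at least $k!$ (see Section 6). Below a majority, the usual truncation is therefore far larger than necessary.

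## 4 Theorems 1 and 2: Proof

We first prove two bounds on character ratios. We then prove a strengthening of (4) that is suited to induction.

**Lemma 1.** *Let $\sigma\in S_n$ have $L=L(\sigma)\ge3$ and $\phi$ fixed points, and let $\lambda$ be non-linear. Suppose that $d_\lambda\ge n$, or that the cycle type of $\sigma$ is none of $(n)$, $(3,1)$, $(3,3)$. Then*
$$|r_\lambda(\sigma)|\le B(\sigma):=\max\Big\{\frac1L,\frac{\phi-1}{n-1}\Big\}.$$

*Proof.* If $\lambda$ is standard, the hypothesis gives $L\le n-1$, and $|r_\lambda(\sigma)|=|\phi-1|/(n-1)\le B(\sigma)$. So let $\lambda$ be higher. We induct on the number of cycles.

With at most two cycles, (F1) gives $|\chi_\lambda(\sigma)|\le\lfloor n/L\rfloor$. This suffices if $d_\lambda\ge n$. By (F3), the only other cases have $n=6$, $d_\lambda=5$ and cycle type $(5,1)$ or $(4,2)$. There $|r_\lambda(\sigma)|\le1/5\le1/L$.

With at least three cycles, delete a shortest one, of length $\ell$. This leaves $\bar\sigma\in S_m$, where $m=n-\ell\ge2\ell$. It has at least two cycles, $L(\bar\sigma)=L$, and $B(\bar\sigma)\le B(\sigma)$.

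Suppose first that $\bar\sigma$ has type $(3,1)$ or $(3,3)$. Then $\sigma$ has one of the four types in the table below. By orthogonality, $\sum_\mu\chi_\mu(\sigma)^2$ is the order $z$ of the centralizer of $\sigma$. The linear characters contribute $2$. Hence $\chi_\lambda(\sigma)^2\le z-2$, and $\chi_\lambda(\sigma)^2\le(z-2)/2$ when $\lambda\ne\lambda'$. Each fraction in the table is the resulting bound on the integer $|\chi_\lambda(\sigma)|$, divided by the least dimension of a higher partition of that kind.

| Type of $\sigma$ | $z$ | $\lambda\ne\lambda'$ | $\lambda=\lambda'$ |
|---|---|---|---|
| $(3,1,1)$ | $6$ | $1/5$ | $2/6$ |
| $(3,3,1)$ | $18$ | $2/14$ | $4/20$ |
| $(3,3,2)$ | $36$ | $4/14$ | $5/42$ |
| $(3,3,3)$ | $162$ | $8/27$ | $12/42$ |

All eight fractions are at most $1/3=1/L$.

Otherwise, induction gives $|\chi_\mu(\bar\sigma)|\le B(\sigma)d_\mu$ for every non-linear partition $\mu$ of $m$. Let $M$ be the set of diagrams in (F1). If none of them is linear, then
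$$|\chi_\lambda(\sigma)|\le B(\sigma)\sum_{\mu\in M}d_\mu\le B(\sigma)d_\lambda.$$

If one is linear, we may assume $(m)\in M$, by conjugating $\lambda$. Since $\lambda$ is higher, $\ell\ge2$. The rim hook $\lambda/(m)$ contains the cell $(2,1)$ and is too short to reach the first row, so $\lambda_1=m$. Also $\lambda'_1\le\ell+1<m$, so $(1^m)\notin M$.

The diagram $\xi=(m-1,1)$ lies in $\lambda$. The shape $\lambda/\xi$ consists of the cell $(1,m)$ and $\ell-1\ge1$ cells below the first row, all in the first $\ell$ columns. It is disconnected, so $\xi\notin M$. The term $\chi_{(m)}(\bar\sigma)=1$ is at most $m/L\le B(\sigma)(d_{(m)}+d_\xi)$. Therefore
$$|\chi_\lambda(\sigma)|\le B(\sigma)\sum_{\mu\in M\cup\{\xi\}}d_\mu\le B(\sigma)d_\lambda.\qquad\square$$

**Lemma 2.** *If $\lambda$ is higher, $L(\sigma)\ge3$ and $\phi=\phi(\sigma)\ge2$, then $|r_\lambda(\sigma)|\le\max\{1/3,(\phi/n)^2\}$.*

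*Proof.* We induct on $\phi$. If $(\phi-1)/(n-1)\le1/3$, use Lemma 1. Otherwise $3\phi>n+2\ge\phi+5$, so $\phi\ge3$ and $n\ge6$.

Let $t$ count the cycles of length two, so that $2t\le n-\phi$. By (F2),
$$0\le r_{(n-2,2)}(\sigma)=\frac{\phi(\phi-3)+2t}{n(n-3)}\le\frac{\phi^2}{n^2}.$$
The last inequality is equivalent to $2tn\le3\phi(n-\phi)$, which holds because $3\phi>n$. Similarly,
$$-\frac1{n-1}\le r_{(n-2,1,1)}(\sigma)=\frac{(\phi-1)(\phi-2)-2t}{(n-1)(n-2)}\le\frac{\phi^2}{n^2}.$$
This settles these two partitions and their conjugates.

For any other higher $\lambda$, removing one cell always leaves a higher partition $\mu$. Delete a fixed point of $\sigma$ to get $\bar\sigma$. By (F1), $r_\lambda(\sigma)$ is a convex combination of the values $r_\mu(\bar\sigma)$. The claim follows by induction, since $(\phi-1)/(n-1)\le\phi/n$. $\square$

**A stronger statement.** Let $V=\{\varepsilon\in\{\pm1\}^3:\varepsilon_1\varepsilon_2\varepsilon_3=1\}$. Its convex hull is the tetrahedron
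$$\Delta=\{u\in\mathbb R^3:1+\varepsilon\cdot u\ge0\text{ for all }\varepsilon\in V\}.$$
It contains every $u$ with $\|u\|_1\le1$. It is also closed under coordinatewise multiplication, because $V$ is a group.

Call a triple $a,b,c\in S_n$ with $abc=\mathrm{id}$ *exceptional* if $n\in\{3,4\}$ and all three permutations are $3$-cycles.

**Lemma 3.** *If $abc=\mathrm{id}$ and the triple is not exceptional, then $u=(r_\lambda(a),r_\lambda(b),r_\lambda(c))$ lies in $\Delta$ for every $\lambda$.*

*Proof.* We induct on $n$ and write $\rho=\rho_\lambda$, $r=r_\lambda$. The statement is unchanged by rotating $(a,b,c)$, and $r(c)=r(ab)$.

*Step 1: involutions.* Suppose $\rho(a)^2=I$. For $\varepsilon\in V$, the matrix $I+\varepsilon_1\rho(a)$ is symmetric and positive semidefinite. The symmetric part of $I+\varepsilon_2\rho(b)$ is also positive semidefinite. Hence
$$d_\lambda(1+\varepsilon\cdot u)=\operatorname{Tr}\big[(I+\varepsilon_1\rho(a))(I+\varepsilon_2\rho(b))\big]\ge0.$$
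We may therefore assume that each of $a,b,c$ has a cycle of length at least three. As the triple is not exceptional, $n\ge4$.

*Step 2: $d_\lambda<n$.* A linear character gives $u\in V$. For $\lambda=(n-1,1)$, the inequalities defining $\Delta$ read
$$n-4+\phi(a)+\phi(b)+\phi(c)\ge0,\qquad \phi(a)+\phi(b)\le n+\phi(c),$$
together with the rotations of the second. They hold because $n\ge4$ and a point fixed by two of the permutations is fixed by the third.

Conjugating $\lambda$ multiplies $u$ by an element of $V$, so the other standard partition follows. By (F3), the partitions $(3,3)$ and $(2,2,2)$ follow on applying an automorphism to the triple. For $\lambda=(2,2)$, one of $a,b,c$ is a $4$-cycle. Its image in $S_3$ is an involution, and Step 1 applies.

*Step 3: $d_\lambda\ge n$.* If all coordinates of $u$ have absolute value at most $1/3$, then $u\in\Delta$. So assume $|r(a)|>1/3$. Lemma 1 gives $\phi(a)\ge2$, and Lemma 2 then gives
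$$1/3<|r(a)|\le(\phi(a)/n)^2.$$
In particular $\phi(a)>4n/7$. With $s=s(a)$, we obtain
$$3\le s<\frac{3n}7,\qquad 1-|r(a)|\ge\frac{s(n+\phi(a))}{n^2}\ge\frac{11s}{7n}. \tag{5}$$

Choose an orbit $O$ of $\langle a,b,c\rangle$ in which $a$ fixes more than half the points, and let $m=|O|$. The restriction of the triple to $O$ is not exceptional.

Suppose that the complement of $O$ is non-empty and that the restriction to it is not exceptional either. On $S_m\times S_{n-m}$, the character $\chi_\lambda$ is a sum of products of irreducible characters. By induction, $u$ is then a convex combination of coordinatewise products of points of $\Delta$. Hence $u\in\Delta$.

Two cases remain: either $m=n$, or the restriction to the complement is exceptional. Let $\operatorname{cyc}_O$ count cycles inside $O$. In both cases Lemma 1 gives
$$|r(b)|\le\operatorname{cyc}_O(b)/m.$$
Indeed, $L(b)\ge m/\operatorname{cyc}_O(b)$. If $m=n$, then $(\phi(b)-1)/(n-1)\le\phi(b)/n\le\operatorname{cyc}_O(b)/m$. If $m<n$, then $b$ fixes at most one point outside $O$, so $\phi(b)-1\le\operatorname{cyc}_O(b)$, while $n-1\ge m$.

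The same bound holds for $c$. Applying (F4) on $O$,
$$|r(b)|+|r(c)|\le\frac{m+2-\operatorname{cyc}_O(a)}m. \tag{6}$$

If $m=n$, then $\operatorname{cyc}_O(a)\ge n-s+1$. The right side of (6) is at most $(s+1)/n\le11s/(7n)$.

If $m<n$, then $m\ge n-4$ and $a$ moves $s-3$ points of $O$. Thus $\operatorname{cyc}_O(a)\ge m-s+3$, and the right side of (6) is at most $(s-1)/(n-4)$. This is at most $11s/(7n)$ exactly when $44s\le n(4s+7)$. By (5), $n(4s+7)>19\cdot7s/3>44s$.

In both cases (5) and (6) give $\|u\|_1\le1$, so $u\in\Delta$. $\square$

**Completing the proofs.** It suffices to prove Theorem 2 for irreducible $\chi$. Apply Lemma 3 to $(\sigma,\tau,(\sigma\tau)^{-1})$. The inequality for $\varepsilon=(-1,-1,1)$ is (4), and the one for $\varepsilon=(1,1,1)$ supplies the absolute value. Exceptional triples occur only for $n\le4$. For them $\chi(\sigma)=\chi(\tau)=\chi(\sigma\tau)\le\chi(\mathrm{id})$, so (4) still holds.

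By (4), every $D_w$ satisfies the triangle inequality, and Proposition 1 gives (3). For $n\ge5$, every non-linear irreducible representation is faithful. If one of them has positive weight, (2) shows that $D_w(\sigma^*,\tau)>0$ for $\tau\ne\sigma^*$. This proves Theorem 1. $\square$

## 5 Theorem 3: Proof and Construction

**Lower bound.** Let $w$ succeed. The trivial representation adds only a constant to $f_w$, so we may set $w_{(n)}=0$ and scale to $K_w(\mathrm{id})=1$. Then $K_w$ has mean zero, so some $\tau$ has $D:=D_w(\mathrm{id},\tau)\ge1$.

Let $U$ be the conjugacy class of $(12)(34)$, and let $\delta=1-K_w((12)(34))$. Put mass $\alpha$ on $\mathrm{id}$ and spread mass $1-\alpha$ evenly over $\tau U$. Once $|U|\ge1/\beta$, this distribution lies in $\mathcal F(\alpha,\beta)$.

Its mean $D_w$-distance from $\tau$ is $\alpha D+(1-\alpha)\delta$. By Theorem 2, its mean distance from $\mathrm{id}$ is at least $(1-\alpha)(D-\delta)$. Success requires the mean distance from $\mathrm{id}$ to be the smaller one. Thus $(1-2\alpha)D<2(1-\alpha)\delta$, and $\delta>(1-2\alpha)/2$. Since $K_w$ is a convex combination of the $r_\lambda$, some $\lambda$ with $w_\lambda>0$ satisfies
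$$1-r_\lambda((12)(34))>(1-2\alpha)/2. \tag{7}$$

We show that this forces a large dimension. Let $m=\lfloor n/2\rfloor$, and simultaneously diagonalize the images under $\rho_\lambda$ of $m$ disjoint transpositions. Each basis vector has a pattern of $m$ signs. Conjugation permutes these transpositions arbitrarily. So if one pattern with $j$ minus signs occurs, all $\binom mj$ such patterns occur, and
$$2^{\min(j,m-j)}\le\binom mj\le d_\lambda.$$
Averaging over basis vectors and over pairs of the transpositions gives
$$1-r_\lambda((12)(34))=\mathbb E\,\frac{4j(m-j)}{m(m-1)}\le\frac{4\log_2d_\lambda}{m}.$$
With (7), this yields $d_\lambda^2\ge2^{(1-2\alpha)m/4}$.

**Construction.** The following criterion will also be used in Section 6.

**Lemma 4.** *Let $\kappa:S_n\to[0,1]$ satisfy $\kappa(\mathrm{id})=1$, $\kappa(\sigma^{-1})=\kappa(\sigma)$ and $\kappa(\sigma\tau)\ge\kappa(\sigma)\kappa(\tau)$. Suppose that $\kappa(\sigma)\le\eta<\theta$ for all $\sigma\ne\mathrm{id}$. Then, for $f\in\mathcal F(\alpha,\beta)$ and $\tau\ne\sigma^*$,*
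$$\sum_\pi f(\pi)\big[\kappa(\pi^{-1}\sigma^*)-\kappa(\pi^{-1}\tau)\big]\ge(1-\eta)(1-\alpha-\beta)(\theta-\eta).$$

*Proof.* Put $h=1-\kappa(\tau^{-1}\sigma^*)\ge1-\eta$. The bracket is $h$ at $\pi=\sigma^*$ and $-h$ at $\pi=\tau$. Elsewhere it is at least $-h\kappa(\pi^{-1}\tau)\ge-h\eta$. The sum is therefore at least
$$h\big[f(\sigma^*)-f(\tau)-\eta(1-f(\sigma^*)-f(\tau))\big]\ge h\big[\alpha-\beta-\eta(1-\alpha-\beta)\big].$$
The last bracket equals $(1-\alpha-\beta)(\theta-\eta)$. $\square$

Take $\kappa(\sigma)=q^{\operatorname{cyc}(\sigma)-n}$. The quantity $n-\operatorname{cyc}(\sigma)$ is the least number of transpositions with product $\sigma$, so it is subadditive. Lemma 4 applies with $\eta=1/q$.

The function $q^{\operatorname{cyc}(\sigma)}$ is the character of $S_n$ permuting the factors of $(\mathbb R^q)^{\otimes n}$. Hence $\kappa=K_w$ for a filter with $\sum_{w_\lambda>0}d_\lambda\le q^n$. This filter succeeds and has size at most $q^{2n}$. $\square$

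## 6 Theorem 4: Proof

We use two published results.

* **Vershik and Kerov [12].** If a sequence of partitions has $\lambda_1/n\to x$, $\lambda_2/n\to0$ and $\lambda'_1/n\to0$, then $r_\lambda(\sigma)\to x^{s(\sigma)}$ for each fixed finitely supported permutation $\sigma$. Here $0^0=1$.
* **Roichman [7].** There are absolute constants $b>0$ and $0<q_0<1$ such that, for all large $n$ and all $\lambda,\sigma$,
$$|r_\lambda(\sigma)|\le\max\{q_0,\lambda_1/n,\lambda'_1/n\}^{b\,s(\sigma)}.$$

If $\gamma=0$, the first result gives $r_\lambda((12)(34))\to1$ uniformly over the retained $\lambda$. The necessary condition (7) is violated, so the truncation fails.

Now let $\gamma>0$ and $x=1-\gamma$. Put $\kappa_n=K_w/K_w(\mathrm{id})$, where $w$ is the truncation at order $k$.

**Lemma 5.** $\max_{\sigma\in S_n}|\kappa_n(\sigma)-x^{s(\sigma)}|\to0$.

*Proof.* The function $\kappa_n$ is the average of $r_\lambda$ over $\lambda_1\ge n-k$, with weights $d_\lambda^2$. By Schensted's theorem [13], the total weight is the number of permutations with an increasing subsequence of length $n-k$. This is at least $k!$.

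Fix $\epsilon>0$, and let $\mu$ be $\lambda$ without its first row. Call $\lambda$ *atypical* if $|\mu|\le k-\epsilon n$, or if $\mu$ has a row or column of length at least $\epsilon n$. In either case we reach a diagram $\xi$ with at most $k-\epsilon n$ cells by deleting the first row of $\lambda$, and then possibly the first row or column of $\mu$.

Each deletion reduces the dimension by a factor of at most $2^n$. This is because a standard tableau is determined by the set of entries in the deleted line and the relative order of the rest. Each $\xi$ arises from at most $2n+1$ partitions $\lambda$. Since $\sum_{|\xi|=j}d_\xi^2=j!$, the atypical partitions have total weight at most
$$(2n+1)16^n\sum_{0\le j\le k-\epsilon n}j!\ \le\ \frac{(n+1)(2n+1)16^n}{\lceil\epsilon n\rceil!}\,k!=o(k!).$$

Let $\epsilon$ tend to zero slowly. All but a vanishing fraction of the weight then lies on partitions with $\lambda_1/n=x+o(1)$ and $\lambda_2,\lambda'_1=o(n)$.

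For any fixed $S$, the Vershik–Kerov theorem gives the claimed convergence on the finitely many cycle types with $s(\sigma)\le S$. For $s(\sigma)>S$, Roichman's bound gives $|\kappa_n(\sigma)|\le y^{bS}+o(1)$ uniformly, where $y=\max\{q_0,(1+x)/2\}<1$. Also $x^{s(\sigma)}\le x^S$. Let $S\to\infty$. $\square$

Suppose $x^2<\theta$. The function $s$ is subadditive and is at least $2$ away from the identity. So Lemma 4 applies to $\kappa(\sigma)=x^{s(\sigma)}$ with $\eta=x^2$, and gives a positive margin independent of $n$. By Lemma 5, replacing $\kappa$ with $\kappa_n$ changes this margin by $o(1)$, uniformly in $f$ and $\tau$. The truncation succeeds.

Suppose instead that $\theta<x^2<1$. Fix an integer $J\ge1/\beta$. Put mass $\alpha$ on $\mathrm{id}$ and $\beta$ on $\tau=(12)$. Divide the rest equally among the permutations $(12)(2i+1\ \ 2i+2)$ for $1\le i\le J$. This distribution lies in $\mathcal F(\alpha,\beta)$, and Lemma 5 gives
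$$\frac{N\big(f_w(\tau)-f_w(\mathrm{id})\big)}{K_w(\mathrm{id})}\longrightarrow(\beta-\alpha)(1-x^2)+(1-\alpha-\beta)(x^2-x^4).$$
The limit equals $(1-x^2)(1-\alpha-\beta)(x^2-\theta)$, which is positive. The truncation fails. $\square$

## 7 Conclusion

We asked when the mode of a distribution over rankings survives a Fourier approximation. Under a majority it always does, because $\chi(\mathrm{id})-\chi(\sigma^{-1}\tau)$ obeys the triangle inequality for every character of $S_n$. Below a majority, the smallest successful filter has size $2^{\Theta(n)}$, and the usual truncation has a sharp threshold at order $(1-\sqrt\theta)n$.

**Next Steps.** Our results identify the maximizer of $f_w$ but do not address the cost of finding it. At order one this is a maximum weight matching [1]. It would be useful to know which other filters can be maximized efficiently under a majority. The best base of the exponential in Theorem 3 is also open, as is the classification of the finite groups whose characters have real parts satisfying (4).
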